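# Vanishing Risk Aversion Breaks Ties and Lowers Regret in Heteroscedastic Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When several inputs have the same expected return, one would like Bayesian optimization to settle on the least noisy. Risk-averse heteroscedastic Bayesian optimization (RAHBO) does this by subtracting $\alpha$ times the noise variance from the objective. We ask how small $\alpha$ can be, and how much expected return it then costs. For Matérn models with unknown variance and $\alpha_t\propto t^{-a}$, we find the limiting distribution of the queries and the exact order of the risk-neutral regret, with its leading constant for every $a$ but one. Above an explicit threshold $a_0$, the algorithm favors each optimum in proportion to its noise variance. Below it, the algorithm selects the quietest optimum. For $a_0/2<a<a_0$ the cost of this selection is *negative*. Regret falls below that of GP-UCB by a constant factor for isolated ties, and by a power of $T$ on a ridge of optima. The best schedule halves the effective dimension of the ridge.

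## 1 Introduction

Black-box objectives often have many maximizers. Symmetries produce isolated ties, and redundant parameters produce ridges of equally good inputs. The evaluation noise can differ widely between these inputs, so it matters which one an optimizer selects.

Makarova, Usmanova, Bogunovic and Krause [12] motivate RAHBO with such a tie. Their first figure shows GP-UCB favoring the noisiest of three equal maxima. Their remedy is to optimize $f-\alpha\rho^2$, where $f$ is the mean, $\rho^2$ is the noise variance and $\alpha$ is fixed. A fixed penalty also moves the maximizer, so it generally gives up a constant amount of return in every round.

In this paper we ask *how much risk aversion it takes to break a tie, and what that amount costs*. A coefficient that vanishes at a suitable rate is enough, and it increases the expected return. An optimistic algorithm keeps exploring around every tied optimum. A penalty of size $\alpha$ cuts this exploration short at the noisy optima, while it costs only $O(\alpha^2)$ per round at the quiet one.

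**Related work.** Worst-case upper bounds for GP-UCB appear in [5, 15, 17]. Wang and Zhang [16] prove a lower bound using objectives that depend on the horizon. Like them, we use a variational formula for the posterior variance and local log-determinant bounds. Counting queries in level sets is a standard route to instance-dependent bounds [3, 14]. Later work on RAHBO adapts or removes its repeated evaluations [4, 20].

Limits of the allocation itself are known for finitely many arms [9] and for LinUCB on the unit ball [6]. Closest to our warm-up result is the balancing equation of Fan et al. [7] for two-armed variance-aware UCB, which at a tie gives counts proportional to the variances. Selecting among minimizers by a vanishing penalty is classical in deterministic optimization [2], and subsampling is known to exploit large numbers of optimal arms [19]. We know of no earlier work that locates the tie-breaking threshold in Bayesian optimization or determines its effect on regret.

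**Contributions.** We determine the behavior of RAHBO for every power-law coefficient $\alpha_t$, on nondegenerate optimal sets of any dimension below $d$. This gives a formula for the preference for noise observed in [12], the threshold at which it disappears, and matching upper and lower regret bounds with no logarithmic gap. For the common Matérn kernels in low dimension, one fixed schedule matches GP-UCB to first order when the optimum is unique and beats it on every tie that we consider.

## 2 Problem setting

Let $\mathcal X=[0,1]^d$. In round $t$ the learner chooses $x_t\in\mathcal X$ and receives $k\ge2$ independent evaluations $f(x_t)+\xi_i(x_t)$. The noise has mean zero and unknown variance $\rho^2(x_t)$. Let $\hat m_t$ and $\hat s_t^2$ be the sample mean and unbiased sample variance of these evaluations.

**Optimization objective.** Round $t$ uses the mean-variance objective
$$\mathrm{MV}_t(x)=f(x)-\alpha_t\rho^2(x),\qquad \alpha_t=\bar\alpha\,t^{-a},\tag{1}$$
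where $\bar\alpha>0$ and $a\in(0,\infty]$. The value $a=\infty$ stands for $\alpha_t\equiv0$.

**Performance metrics.** Put $F=\max f-f$. We study the query distribution and the *risk-neutral* regret,
$$\pi_T=\frac1T\sum_{t\le T}\delta_{x_t},\qquad R_T=\sum_{t\le T}F(x_t).$$
Thus $R_T$ gives no credit for low variance. We write $\Rightarrow$ for weak convergence, $\sim$ for a ratio tending to one, and $\asymp$ for equality up to constant factors.

**Regularity assumptions.** We use the Matérn-$\nu$ kernel
$$\kappa(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}A\,(\omega_0^2+|\omega|^2)^{-\nu-d/2}\,d\omega,\qquad\kappa(x,x)=1,\tag{2}$$
with RKHS $\mathcal H_\kappa$. The first assumption is the model of [12], with one kernel for both functions.

**Assumption 1.** We have $\|f\|_\kappa\le B_f$, $\|\rho^2\|_\kappa\le B_{\rm var}$ and $0<\underline\varrho\le\rho\le\bar\varrho$. The noise $\xi(x)$ is sub-Gaussian with variance proxy $\rho^2(x)$. The error $\hat s_t^2-\rho^2(x_t)$ is conditionally sub-Gaussian with variance proxy $\rho_\eta^2>0$. The constants $B_f,B_{\rm var},\underline\varrho,\bar\varrho,\rho_\eta$ are known.

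The second assumption describes the tie.

**Assumption 2.** The set $Z=\arg\max f$ is a compact $C^2$ manifold of dimension $m<d$, possibly disconnected. Either it lies in the interior of $\mathcal X$ and has no boundary, or it is the product of $[0,1]^m$ with a finite subset of $(0,1)^{d-m}$. Near $Z$, both $f$ and $\rho^2$ are $C^2$. Moreover:

1. At each $z\in Z$, the restriction $H(z)$ of $-\nabla^2f(z)$ to the normal space is positive definite.
2. On $Z$, the variance has a unique minimizer $z_*$, which is interior to $\mathcal X$. Its Hessian $G$ along $Z$ at $z_*$ is positive definite, and $\nabla\rho^2(z_*)\ne0$.

For $m=0$ the set $Z$ is finite, $dz$ is counting measure and $\det G=1$. For $m\ge1$, $dz$ is surface measure. We write
$$n=d-m,\qquad\varphi(z)=\rho^2(z)-\rho^2(z_*),\qquad\Omega(dz)=\frac{\rho^2(z)}{\sqrt{\det H(z)}}\,dz .$$

## 3 Algorithms

We first recall RAHBO and its confidence bounds. Section 3.2 treats $\alpha_t\equiv0$, and Section 3.3 treats every schedule (1). Proofs are in the appendix.

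### 3.1 RAHBO with a vanishing coefficient

Given observations $y_{1:t}$ with precisions $w_1,\dots,w_t$, let $\Sigma_t=\mathrm{diag}(1/w_1,\dots,1/w_t)$. With the usual kernel matrix $K_t$ and kernel vector $\kappa_t(x)$, define
$$\mu_t(x)=\kappa_t(x)^\top(K_t+\Sigma_t)^{-1}y_{1:t},\qquad\sigma_t^2(x)=1-\kappa_t(x)^\top(K_t+\Sigma_t)^{-1}\kappa_t(x),$$
and $I_t=\ln\det(\mathrm{Id}+\Sigma_t^{-1}K_t)$.

**Lemma 1** ([1]; Lemma 7 in [11]). *Let $\|h\|_\kappa\le B$. Suppose that $x_t$ and $w_t$ are determined by the past, and that $y_t-h(x_t)$ is conditionally sub-Gaussian with variance proxy $1/w_t$. With probability at least $1-\delta$, for all $t$ and $x$,*
$$|\mu_{t-1}(x)-h(x)|\le\Big(B+\sqrt{2\ln(1/\delta)+I_{t-1}}\Big)\sigma_{t-1}(x).\tag{3}$$

The algorithm keeps two models. The variance model is fitted to the values $\hat s_t^2$ with precision $\rho_\eta^{-2}$. Its bounds $\mathrm{ucb}^{\rm var}_t$ and $\mathrm{lcb}^{\rm var}_t$ are $\mu^{\rm var}_{t-1}\pm\beta_t^{\rm var}\sigma^{\rm var}_{t-1}$, where $\beta_t^{\rm var}$ is the factor in (3) at level $\delta/2$. Symbols without a superscript refer to the mean model.

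> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Choose $x_t\in\arg\max_x\ \mu_{t-1}(x)+\beta_t\sigma_{t-1}(x)-\alpha_t\,\mathrm{lcb}^{\rm var}_t(x)$.
> 2. Let $v_t$ be $\mathrm{ucb}^{\rm var}_t(x_t)$ clipped to $[\underline\varrho^2,\bar\varrho^2]$.
> 3. Evaluate $x_t$ $k$ times. Add $\hat s_t^2$ to the variance model, and add $\hat m_t$ to the mean model with precision $w_t=k/v_t$.

Apart from the varying coefficient, this differs from [12] in two ways. First, the precision of an observation is frozen when it is made, as Lemma 1 requires, whereas [12] re-estimates it later. Second, we use a data-independent width $\beta_t=\bar\beta t^b$. Define
$$\theta=\frac d{2\nu+d},\qquad p=2+\frac d\nu,\qquad q=p-\frac d2,\qquad r=p-\frac n2,\qquad\zeta=1-bp.\tag{4}$$

**Assumption 3.** We have $\theta/2\le b<1/p$, $\;b>1/2-1/\nu$ and $q>1$. The constant $\bar\beta$ is large enough that $\beta_t$ dominates the factor in (3) at level $\delta/2$ for every design.

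Such a $\bar\beta$ exists because $I_t\le Ct^\theta$ (Lemma 2). The choice $b=\theta/2$ is the standard one, in which $\beta_t^2$ has the order of the maximum information gain [5]. With this choice, Assumption 3 holds whenever $d/2<\nu\le2$, and for $\nu=5/2$ with $d\in\{2,3,4\}$.

Our constants are expressed through
$$c_*=(2\pi)^{-d}\int\frac{d\omega}{1+|\omega|^{2\nu+d}/A},\qquad L_j=\frac{c_*^{p/2}\bar\beta^p}{k}\cdot\frac{(2\pi)^{j/2}\,\Gamma(p-j/2)}{\Gamma(p)} .$$

### 3.2 Warm up: No risk aversion

For $\alpha_t\equiv0$, Algorithm 1 is GP-UCB with learned heteroscedastic noise. Denote its regret by $R_T^0$.

**Proposition 1.** *Under Assumptions 1–3 with $\alpha_t\equiv0$, with probability at least $1-\delta$,*
$$\pi_T\Rightarrow\frac{\Omega}{\Omega(Z)},\qquad R^0_T\sim\frac{n}{2(r-1)}\big(L_n\Omega(Z)\big)^{1/r}\,T^{1-\zeta/r}.$$

At equal curvature, an optimum with twice the noise variance receives twice the queries.

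### 3.3 The price of breaking a tie

Define
$$a_0=\frac{\zeta}{q+m/2},\qquad a_*=\frac{\zeta}{2q+m/2},\qquad g=\frac{\zeta-\frac m2\min\{a,a_0\}}{q}.\tag{5}$$
Note that $g=a_0=\zeta/r$ for $a\ge a_0$, and that $g<2a$ exactly when $a>a_*$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\asymp T^{1-\min\{g,\,2a\}}.\tag{6}$$
*On the same event, the following hold.*

**(i)** *Let $a\ge a_0$. Put $\lambda=\bar\alpha$ if $a=a_0$ and $\lambda=0$ otherwise. Let $\bar e>0$ be the unique number for which*
$$\pi(dz)=L_n\,(\bar e+\lambda\varphi(z))^{-r}\,\Omega(dz)$$
*is a probability measure. Then $\pi_T\Rightarrow\pi$ and*
$$R_T\sim\frac n{2(r-1)}\Big(\int(\bar e+\lambda\varphi)\,d\pi\Big)T^{1-a_0}.$$

**(ii)** *Let $a_*<a<a_0$. Then $\pi_T\Rightarrow\delta_{z_*}$ and*
$$R_T\sim\frac{n\,\bar e}{2(q-1)}\,T^{1-g},\qquad\text{where}\quad\bar e^{\,q}=\frac{L_d\,\rho^2(z_*)}{\bar\alpha^{m/2}\sqrt{\det H(z_*)\det G}} .$$

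**(iii)** *Let $0<a\le a_*$. Then $\pi_T\Rightarrow\delta_{z_*}$. If $a<a_*$, then*
$$R_T\sim c_\rho\sum_{t\le T}\alpha_t^2,\qquad\text{where}\quad c_\rho=\tfrac12\nabla\rho^2(z_*)^\top H(z_*)^{-1}\nabla\rho^2(z_*).$$

Proposition 1 is the case $a=\infty$. The tie is broken exactly when $a<a_0$. The next result compares the regret with that of GP-UCB at the same $k$ and $\beta_t$.

**Corollary 1.1.** *Suppose that $Z$ has more than one point. On the events of Theorem 1 for the two algorithms:*

1. *$R_T/R_T^0$ tends to $1$ for $a>a_0$, to a limit below $1$ for $a_0/2<a\le a_0$, and to $\infty$ for $a<a_0/2$.*
2. *If $m=0$ and $a_0/2<a<a_0$, the limit is $\big(\Omega(\{z_*\})/\Omega(Z)\big)^{1/q}$.*
3. *If $m\ge1$ and $a_0/2<a<a_0$, the ratio decays polynomially. The best exponent is attained at $a=a_*$, where*
$$R_T\asymp T^{1-\frac{\zeta}{q+m/4}},\qquad\text{while}\qquad R^0_T\asymp T^{1-\frac{\zeta}{q+m/2}}.$$

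Optimal risk aversion therefore replaces $m$ by $m/2$ in the regret exponent.

A gain does not require knowing $m$. Suppose that $d-1<2q$, which holds in all the cases listed after Assumption 3. Then any $a$ with
$$\frac{\zeta}{2q}<a<\frac{\zeta}{q+(d-1)/2}\tag{7}$$
lies in $(a_0/2,a_0)$ for every $m<d$. This one schedule strictly improves on GP-UCB for every tie satisfying Assumption 2. When the optimum is unique, Theorem 1(ii) gives $R_T\sim R_T^0$.

**Known variance.** If $\rho^2$ is known, take $v_t=\rho^2(x_t)$ and $\mathrm{lcb}_t^{\rm var}=\rho^2$. The proofs then also cover $k=1$ and Gaussian noise. In this case, the conclusions hold for every $b$ with $\max\{0,1/2-1/\nu\}<b<1/p$ on the event that $\sup_x|\mu_{t-1}-f|/(\beta_t\sigma_{t-1})\to0$. We do not bound the probability of that event for $b<\theta/2$.

## 4 Examples

The following values are computed from Theorem 1. Take $d=2$, $\nu=5/2$ and the standard width $b=1/7$, so that $q=9/5$ and $\zeta=3/5$. The schedule $\alpha_t=t^{-1/5}$ satisfies (7).

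**Branin benchmark.** The opening example of [12] negates a function of the form $(x_2-h(x_1))^2+c\cos x_1+\text{const}$. Its Hessian has determinant $2c$ at each of the three optima, so GP-UCB visits them in exact proportion to their noise variances. Its regret has order $T^{2/3}$. Any $a\in(1/6,1/3)$ sends almost all queries to the quietest optimum and asymptotically multiplies the regret by
$$\Big(\rho^2(z_*)\Big/\sum_{z\in Z}\rho^2(z)\Big)^{5/9}<3^{-5/9}<0.55 .$$

**One redundant parameter.** For $m=1$, GP-UCB needs order $\epsilon^{-23/6}$ rounds to reach average regret $\epsilon$, compared with $\epsilon^{-3}$ for a unique optimum. With $a=a_*=6/41$, order $\epsilon^{-41/12}$ rounds suffice. This removes half of the excess exponent.

## 5 Conclusion

Heteroscedastic GP-UCB weights tied optima by their noise variance. A vanishing mean-variance penalty removes this preference and, over an explicit range of rates, also lowers the risk-neutral regret.

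The results are asymptotic for a fixed objective. They do not improve the worst case over the RKHS ball, and at the standard width both algorithms can exceed the minimax rate [13]. We have not determined the leading constant at $a=a_*$. Our proofs do not cover the squared exponential kernel, the data-dependent width in (3), or the constant width used in the experiments of [12].

## References

[1] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

[2] H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.*, 1996.

[3] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.

[4] M. Che, T.-Y. Tseng, T. Eimer, M. Lindauer, A. von Rohr. Efficient heteroscedastic Bayesian optimization for risk-aware AutoRL. arXiv:2607.26680.

[5] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

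[6] W. Fan, K. Tan, Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222.

[7] Y. Fan, Y. Han, J. Lv, X. Xu, Z. Zhou. Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.

[8] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[9] A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.

[10] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[11] J. Kirschner, A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

[12] A. Makarova, I. Usmanova, I. Bogunovic, A. Krause. Risk-averse heteroscedastic Bayesian optimization. *NeurIPS*, 2021.

[13] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

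[14] S. Shekhar, T. Javidi. Instance dependent regret analysis of kernelized bandits. *ICML*, 2022.

[15] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[16] W. Wang, X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.

[17] J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

[18] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 1963.

[19] Y. Zhu, R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

[20] Replication-free risk-averse Bayesian optimization via disentangled uncertainty learning. arXiv:2612.20809.

## A Appendix

Positive constants $c,C$ may depend on the problem and on the parameters of the algorithm. Let $\Lambda_t=\sum_{i\le t}w_i\delta_{x_i}$ be the precision measure. The precisions $w_i$ are bounded above and away from zero. We use the standard formula
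$$\sigma_t^2(x)=\max_{h\in\mathcal H_\kappa}\Big\{2h(x)-\|h\|_\kappa^2-\int h^2d\Lambda_t\Big\}.\tag{8}$$
It shows that adding data decreases $\sigma$, and that changing the precisions by bounded factors changes $\sigma$ by a bounded factor.

Let $I(S)$ be the log-determinant formed from a set $S$ of rounds. The chain rule for determinants and the monotonicity of $\sigma$ give
$$\sum_{t\in S}\ln\big(1+w_t\sigma_{t-1}^2(x_t)\big)\le I(S),\tag{9}$$
with equality for $S=\{1,\dots,T\}$.

### A.1 Information and variance in a cube

Throughout, $Q\subset\mathcal X$ is a cube of side $\ell$. The growth rate of the maximum information gain is studied in [8], and the constant below is the one suggested by Widom's eigenvalue asymptotics [18]. We need a bound that is uniform in both the design and $\ell$.

**Lemma 2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that observations in $Q$ with total precision $W$ have*
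$$I\le(1+\varepsilon)\frac{c_*}{\theta}(W\ell^{2\nu})^\theta+C_\varepsilon\ln(2+W).$$

*Proof.* The map $M\mapsto\ln\det(\mathrm{Id}+M)$ is monotone and subadditive on positive semidefinite matrices. So if $\kappa\preceq\sum_j\psi_j\otimes\bar\psi_j$ on $Q$, then
$$I\le\sum_j\ln\big(1+W\sup_Q|\psi_j|^2\big).$$

Rescale $Q$ to $[0,1]^d$ and put $u=W\ell^{2\nu}$. The spectral density becomes $\ell^{2\nu}A(\omega_0^2\ell^2+|\omega|^2)^{-\nu-d/2}$. Split it using a smooth radial cutoff $0\le\chi\le1$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$.

*Low frequencies.* Expand $e^{i\omega\cdot y}$ in monomials $y^j$, $j\in\mathbb N_0^d$, and apply Cauchy–Schwarz with weights $2^{-|j|}$. The low-frequency kernel is dominated by
$$\sum_j\frac{2^{d+|j|}M_j}{(j!)^2}\,y^jy'^j,$$
where $M_j$ is the integral of $\omega^{2j}$ against its spectral measure. We have $M_j\le4^{|j|}$ for all $j$, and $M_j\le C4^{|j|}\ell^{2\nu}$ for $|j|>\nu$. Since $\ln(1+x)\le Cx^{\theta/2}$, this part contributes at most $C\ln(2+W)+Cu^{\theta/2}$.

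*High frequencies.* The remaining kernel is dominated by $\ell^{2\nu}\Phi(y-y')$, where $\hat\Phi=A|\omega|^{-2\nu-d}(1-\chi)$. The function $\Phi$ is continuous and independent of $\ell$. Each derivative of $\hat\Phi$ gains one power of decay. Hence $\Phi$ is smooth away from $0$, and it decays rapidly at infinity together with its derivatives.

Fix $L\in(1,2)$. Poisson summation gives
$$\Phi_L(y):=\sum_{j\in\mathbb Z^d}\Phi(y+Lj)=L^{-d}\sum_{j\in\mathbb Z^d}\hat\Phi(2\pi j/L)\,e^{2\pi ij\cdot y/L}.$$
The difference $\Phi-\Phi_L$ is smooth on $(-L,L)^d$, so on $[-1,1]^d$ it agrees with a smooth $4$-periodic function. The Fourier coefficients of that function decay rapidly. Replacing them by their absolute values gives a dominating kernel that contributes at most $C_Lu^{\theta/2}$.

The contribution of $\Phi_L$ is at most
$$\sum_{j\ne0}\ln\big(1+uL^{-d}A|2\pi j/L|^{-2\nu-d}\big).$$
This is a Riemann sum for an integrable, radially decreasing function. As $u\to\infty$ it is asymptotic to $L^{d(1-\theta)}c_*u^\theta/\theta$, because
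$$(2\pi)^{-d}\int\ln\big(1+vA|\omega|^{-2\nu-d}\big)\,d\omega=c_*v^\theta/\theta,$$
as differentiation in $v$ shows. Choose $L$ close to $1$ and absorb the lower-order terms. ∎

The next lemma uses an averaging argument in the spirit of [10]. Put
$$M(W)=c_*(W/\ell^d)^{\theta-1}.$$

**Lemma 3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $\Lambda_t(Q)\le W$ and $W\ell^{2\nu}\ge C_\varepsilon$, then $\sup_Q\sigma_t^2\ge(1-\varepsilon)M(W)$, whatever the data outside $Q$.*

*Proof.* Completing the square shows that the maximum of
$$2\psi(0)-(2\pi)^{-d}\int\big(1+|\omega|^{2\nu+d}/A\big)|\hat\psi|^2$$
over $H^{\nu+d/2}(\mathbb R^d)$ is $c_*$. By density, some $\psi\in C_c^\infty$ attains at least $(1-\varepsilon/2)c_*$.

Let $\tau=(W/\ell^d)^{-1/(2\nu+d)}$, so that $\tau/\ell\to0$ as $W\ell^{2\nu}\to\infty$. Put $h_x=\tau^{2\nu}\psi((\cdot-x)/\tau)$. The Fourier formula for the RKHS norm gives
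$$\|h_x\|_\kappa^2\le\tau^{2\nu}\Big((2\pi)^{-d}\int|\omega|^{2\nu+d}|\hat\psi|^2/A+o(1)\Big).$$
The points $x$ for which $h_x$ is supported inside $Q$ fill a volume $(1-o(1))\ell^d$. Averaged over these points, $\int h_x^2\,d\Lambda_t$ is at most
$$(1+o(1))\,\tau^{4\nu+d}\|\psi\|_2^2\,W/\ell^d=(1+o(1))\,\tau^{2\nu}\|\psi\|_2^2 .$$
Insert $h_x$ in (8), average over $x$, and use $\tau^{2\nu}=(W/\ell^d)^{\theta-1}$. ∎

For $s>0$ let $W_s=c_*^{p/2}\ell^ds^{-p}$, so that $M(W_s)=s^2$.

**Lemma 4.** *Fix $\varepsilon_0>0$. The following hold for large $T$, uniformly over $Q$ and $s$ with $\ell^\nu/s\ge T^{\varepsilon_0}$.*

**(a)** *At most $CW_s$ rounds $t\le T$ have $x_t\in Q$ and $\sigma_{t-1}(x_t)\ge s$.*

**(b)** *If $\sup_Q\sigma_T\le s$, then $\Lambda_T(Q)\ge(1-o(1))W_s$.*

**(c)** *For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Fix $t_0$, and suppose that every round $t\in[t_0,T]$ with $x_t\in Q$ satisfies*
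$$\sigma_{t-1}(x_t)\ge\max\big\{s,\ (1-\varepsilon')\sup_Q\sigma_{t-1}\big\}.$$
*Then $\Lambda_T(Q)\le(1+\varepsilon)W_s$.*

*Proof.* The hypothesis gives $s\to0$. It also shows that $W_ss^2\asymp(\ell^\nu/s)^{d/\nu}$ and $W_s\ell^{2\nu}\asymp(\ell^\nu/s)^p$ grow at least polynomially in $T$.

(a) Let $W$ be the total precision of these rounds. By (9) and Lemma 2,
$$Ws^2\le C(W\ell^{2\nu})^\theta+C\ln T.$$
Hence $W\le CW_s+Cs^{-2}\ln T\le C'W_s$.

(b) If $\Lambda_T(Q)\le(1-\varepsilon)W_s$ for a fixed $\varepsilon>0$, Lemma 3 gives $\sup_Q\sigma_T^2\ge(1-o(1))(1-\varepsilon)^{\theta-1}s^2>s^2$.

(c) Suppose otherwise, and stop when the precision in $Q$ first exceeds $(1+\varepsilon)W_s$. Consider a query in $Q$ made when this precision is $W\ge\varepsilon'W_s$. For large $T$ it occurs after $t_0$. By Lemma 3, its posterior variance is at least
$$(1-\varepsilon')^3\max\{M(W),s^2\}.$$
This lower bound is nonincreasing in $W$ and tends to zero uniformly. So the left side of (9), over the rounds in $Q$ up to the stopping time, is at least
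$$(1-\varepsilon')^4\int_{\varepsilon'W_s}^{(1+\varepsilon)W_s}\max\{M(W),s^2\}\,dW=(1-\varepsilon')^4\,W_ss^2\Big(\frac{1-\varepsilon'^{\,\theta}}\theta+\varepsilon\Big).$$
By Lemma 2, the right side of (9) is at most $(1+o(1))W_ss^2(1+\varepsilon)^\theta/\theta$. Since $(1+\varepsilon)^\theta<1+\theta\varepsilon$, this is a contradiction for small $\varepsilon'$. ∎

### A.2 Proof of Theorem 1

Step 1 sets up the confidence bounds. Step 2 localizes the queries and proves the upper bound in (6). Step 3 shows that estimation errors are negligible relative to the exploration bonus. Steps 4–6 identify the query distribution and prove (i) and (ii). Step 7 proves (iii).

***Step 1:*** *The confidence event.*

Apply Lemma 1 to the variance model. For the mean model, apply it with the noise multiplied by the predictable indicator $\mathbf 1\{v_t\ge\rho^2(x_t)\}$, which always equals one when the variance bounds hold. Both sets of bounds therefore hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

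The two models share the kernel and the design, so $\sigma_t^{\rm var}\le C\sigma_t$ by (8). Lemma 2 gives $\beta_t^{\rm var}\le Ct^{\theta/2}\le C\beta_t$. Put
$$\Delta_t(x)=F(x)+\alpha_t\big(\rho^2(x)-\rho^2(z_*)\big).$$
This is a constant minus $\mathrm{MV}_t$, so optimism gives
$$\Delta_t(x_t)-\min\Delta_t\le2\beta_t\sigma_{t-1}(x_t)+2\alpha_t\beta_t^{\rm var}\sigma_{t-1}^{\rm var}(x_t)\le C\beta_t\sigma_{t-1}(x_t).\tag{10}$$

Next, $0\le v_t-\rho^2(x_t)\le2\beta_t^{\rm var}\sigma^{\rm var}_{t-1}(x_t)$. By Cauchy–Schwarz, (9) and Lemma 2, these errors sum to $O(T^{1/2+\theta})$. Assumption 3 gives $\theta/2<1/p=(1-\theta)/2$, so $\theta<1/2$. The counting measure $N_T=T\pi_T$ therefore satisfies
$$\big\|N_T-k^{-1}\rho^2\Lambda_T\big\|_{\rm TV}=o(T).\tag{11}$$

***Step 2:*** *Localizing the queries.*

Let $P(x)$ be a nearest point of $Z$. The map $P$ is Lipschitz near $Z$. Define
$$D_t(x)=F(x)+\alpha_t\varphi(P(x)),$$
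which is nonnegative and nonincreasing in $t$. Assumption 2 gives $F(x)\asymp|x-P(x)|^2$ and $\varphi(z)\asymp|z-z_*|^2$. Hence
$$|\Delta_t-D_t|\le C\alpha_t\sqrt{D_t}.\tag{12}$$

Put $V(u)=u^{n/2}\min\{1,u/\alpha_T\}^{m/2}$, where the minimum is $1$ if $\alpha_T=0$. The set $\{D_T\le2u\}$ lies within distance $C\sqrt u$ of $\{z\in Z:|z-z_*|\le C\sqrt{u/\alpha_T}\}$. For bounded $u$, it is therefore covered by cubes of side $\asymp\sqrt u$ with total volume at most $CV(u)$. Substituting (5) gives $V(T^{-g})(\beta_TT^g)^p\asymp T$. Consequently,
$$V(u)(\beta_T/u)^p\le CT\,(T^{-g}/u)^q\qquad\text{for }u\ge cT^{-g}.\tag{13}$$

We will apply Lemma 4 only with $\ell\asymp\sqrt u$, $s\asymp u/\beta_T$ and $cT^{-g}\le u\le C$. Then $\ell^\nu/s\asymp\beta_Tu^{\nu/2-1}$. For $\nu\le2$ this is at least $cT^b$. For $\nu>2$ it is at least $cT^{b-g(\nu/2-1)}$, and $g\le\zeta/q$ gives
$$q\big(b-g(\nu/2-1)\big)\ge\nu\big(b-1/2+1/\nu\big)>0 .$$
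So the hypothesis of Lemma 4 holds in every application below.

Fix $\varepsilon\in(0,1)$. By (12), $\Delta_t\ge D_t/2-C\alpha_t^2$, and $\min\Delta_t\le\Delta_t(z_*)=0$. Let $u\ge\max\{T^{-g},C_1\alpha_{\varepsilon T}^2\}$ with $C_1$ large, and let
$$S_u=\{t\in(\varepsilon T,T]:D_T(x_t)>u\}.$$
By (10), every $t\in S_u$ has $\sigma_{t-1}(x_t)\ge cu/\beta_T$. Apply Lemma 4(a) and (13) to each shell $\{2^ju<D_T\le2^{j+1}u\}$. Since $q>1$ and $F\le D_T$, summing over $j$ gives
$$|S_u|\le CT(T^{-g}/u)^q,\qquad\sum_{t\in S_u}F(x_t)\le CTu\,(T^{-g}/u)^q,\tag{14}$$
with $C$ independent of $\varepsilon$.

Taking $\varepsilon=1/2$ and summing over dyadic time blocks proves
$$R_T\le CT^{1-\min\{g,2a\}}.\tag{15}$$

If $a<a_0$, then $g>a$, so we can choose $u$ with $\max\{T^{-g},\alpha_T^2\}\ll u\ll\alpha_T$. The set $\{D_T\le u\}$ shrinks to $z_*$, and $|S_u|=o(T)$. Since $\varepsilon$ is arbitrary, $\pi_T\Rightarrow\delta_{z_*}$.

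***Step 3:*** *Estimation errors are negligible.*

Fix $\ell$ and cover the $\ell$-neighborhood of $Z$ by $C\ell^{-m}$ cubes of side $\ell$. By (15), only $o(T)$ queries fall outside these cubes. Apply Lemma 2 to each cube, and once more with $Q=\mathcal X$ to the remaining queries. By (9) and concavity,
$$I_T\le C\ell^{\,n(1-\theta)}T^\theta+o(T^\theta).$$
Letting $\ell\to0$ shows that $I_T=o(T^\theta)$. Thus the factor in (3) is $o(\beta_t)$. Also $\alpha_t\beta_t^{\rm var}\sigma_{t-1}^{\rm var}=o(\beta_t\sigma_{t-1})$.

Let $U_t$ be the acquisition function minus the constant $\max f-\alpha_t\rho^2(z_*)$. We conclude that, uniformly in $x$,
$$U_t(x)=(1+o(1))\beta_t\sigma_{t-1}(x)-\Delta_t(x).\tag{16}$$

***Step 4:*** *The candidate distribution.*

In Steps 4–6 we assume $a>a_*$. In case (i), $\bar e$ exists and is unique because $r>m/2$, which makes the total mass of $\pi$ decrease from $\infty$ to $0$ as $\bar e$ grows. Define
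$$e_t=\bar e\,t^{-g},\qquad s_t(x)=\frac{e_t+D_t(x)}{\beta_t},\qquad\bar N_t(dx)=\frac{c_*^{p/2}}k\,\rho^2(x)\,s_t(x)^{-p}\,dx .$$
The function $s_t$ is nonincreasing in $t$. Since $\alpha_t^2=o(e_t)$, (12) and (16) give, uniformly in $x$,
$$U_t(x)-e_t=\beta_t\big[(1+o(1))\sigma_{t-1}(x)-(1+o(1))s_t(x)\big].\tag{17}$$

We now evaluate $\bar N_T$. For large $K$, (13) shows that the set $\{D_T>Ke_T\}$ contributes at most $CK^{-q}T$ to its mass and at most $CK^{1-q}Te_T$ to $\int F\,d\bar N_T$.

On the complement, write $x=z+y$ with $z=P(x)$. Uniformly on this set, the Jacobian tends to $1$, $\rho^2(x)=\rho^2(z)+o(1)$, and $F(x)=(1+o(1))\frac12y^\top H(z)y$. For a positive definite $j\times j$ matrix $B$ and $E>0$,
$$\int_{\mathbb R^j}\big(E+\tfrac12y^\top By\big)^{-p}dy=\frac{(2\pi)^{j/2}\,\Gamma(p-j/2)}{\Gamma(p)\sqrt{\det B}}\,E^{j/2-p}.$$
Under the corresponding probability density, $\frac12y^\top By$ has mean $jE/(2p-j-2)$.

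In case (i), apply these identities in each normal space, with $j=n$ and $E=e_T+\alpha_T\varphi(z)$. In case (ii), the region shrinks to $z_*$, so we may also replace $\varphi$ by its quadratic part. Apply the identities with $j=d$, $E=e_T$ and $B=\mathrm{diag}(H(z_*),\alpha_TG)$. By symmetry, the normal block accounts for the fraction $n/d$ of the mean.

In both cases we obtain three facts:

- $\bar N_T/T$ converges weakly to the probability measure stated in the theorem.
- $\int F\,d\bar N_T$ has the asymptotics stated for $R_T$.
- Replacing $\bar e$ by a smaller constant makes the limiting mass of $\bar N_T/T$ exceed $1$.

***Step 5:*** *The maximal score is at least $(1-o(1))e_t$.*

Partition $\mathcal X$ into equal cubes of side $(1+o(1))\tau\sqrt{e_T}$, where $\tau\in(0,1)$ is fixed. Let $\mathcal Q_T$ consist of the cubes that meet $\{D_T\le Ke_T\}$. On these cubes $|\nabla F|\le C_K\sqrt{e_T}$. Since $\alpha_t\le C\sqrt{e_t}$ and $e_T\le e_t$,
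$$\sup_QD_t-\inf_QD_t\le C_K\tau e_t\qquad\text{for all }Q\in\mathcal Q_T,\ t\le T.\tag{18}$$

Suppose that $\max U_t\le(1-\varepsilon)e_t$ for some $\varepsilon\in(0,1)$ and arbitrarily large $t$. Define $s'_t$ and $\bar N'_t$ as in Step 4, with $(1-\varepsilon/2)\bar e$ in place of $\bar e$. Choose $K$ so large that
$$\liminf_{t\to\infty}\ \bar N'_t(\{D_t\le Ke_t\})/t>1,$$
and then choose $\tau$ with $C_K\tau\le\varepsilon/4$.

For large $t$ of this kind, (17) and (18) give $\sup_Q\sigma_{t-1}\le\inf_Qs_t'$ for every $Q\in\mathcal Q_t$. Lemma 4(b) then gives
$$\Lambda_{t-1}(Q)\ge(1-o(1))\,c_*^{p/2}\int_Q(s'_t)^{-p}.$$
Summing over $Q$ and using (11) with the continuity of $\rho^2$, we find more than $t$ queries in $t-1$ rounds. This contradiction proves
$$U_t(x_t)\ge(1-o(1))e_t.\tag{19}$$

***Step 6:*** *The queries follow the candidate distribution.*

Fix $K$ and a small $\varepsilon>0$, and take $\varepsilon'$ from Lemma 4(c). Suppose that $t\le T$ and $x_t\in Q\in\mathcal Q_T$. By (17) and (19),
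$$\sigma_{t-1}(x_t)\ge(1-o(1))s_t(x_t)\ge(1-o(1))s_T(x_t).$$
For $x\in Q$, insert $U_t(x)\le U_t(x_t)$ in (17). Using (18) and the last display gives
$$\sigma_{t-1}(x)\le\big(1+C_K\tau+o(1)\big)\sigma_{t-1}(x_t).$$
Here $o(1)$ refers to $t\to\infty$ and is uniform in $T$ and $Q$. For small $\tau$ and large $t_0$, Lemma 4(c) therefore applies with $s=(1-\varepsilon)\sup_Qs_T$. Together with (11), it yields
$$\sum_{Q\in\mathcal Q_T}\big(N_T(Q)-\bar N_T(Q)\big)_+\le(C\varepsilon+o(1))T .$$

Both measures have total mass $(1+o(1))T$. By (14) and Step 4, each gives mass at most $(\varepsilon+CK^{-q})T$ to the complement of the cubes. Hence
$$\sum_{Q\in\mathcal Q_T}\big|N_T(Q)-\bar N_T(Q)\big|\le\big(C\varepsilon+CK^{-q}+o(1)\big)T .$$
The diameters of the cubes tend to zero, so $\pi_T$ and $\bar N_T/T$ have the same weak limit.

On each cube, $F/e_T$ is at most $2K$ and varies by at most $C_K\tau$. Outside the cubes, use (14) for rounds after $\varepsilon T$ and (15) for earlier rounds. This gives
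$$\limsup_{T\to\infty}\frac{\big|R_T-\int F\,d\bar N_T\big|}{Te_T}\le C\big(K\varepsilon+K^{1-q}+\varepsilon^{1-g}\big)+C_K\tau .$$
Let $\tau\to0$, then $\varepsilon\to0$, then $K\to\infty$. Since $g<1<q$, the right side vanishes. This proves (i), (ii), and (6) for $a>a_*$.

***Step 7:*** *Slowly vanishing coefficients.*

Let $a\le a_*$, so that $T^{-g}\le C\alpha_T^2$. Consider rounds $t\in(T/2,T]$. By (14), we can fix $K$ so that at most $T/8$ of them have $D_T(x_t)>K\alpha_T^2$. Call the other rounds *central*.

In a central round, write $x_t=z+\alpha_ty$ with $z=P(x_t)$. Then $|y|\le C_K$ and $|z-z_*|\le C_K\sqrt{\alpha_T}$. Taylor expansion gives
$$F(x_t)=\alpha_t^2\big(\tfrac12y^\top H(z_*)y+o(1)\big),$$
$$\Delta_t(x_t)=\alpha_t\varphi(z)+\alpha_t^2\big(\tfrac12y^\top H(z_*)y+\nabla\rho^2(z_*)^\top y+o(1)\big).$$
Here $y$ is identified with its projection onto the normal space at $z_*$, which changes it by $o(1)$. The gradient $\nabla\rho^2(z_*)$ lies in that space.

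The quadratic has minimum $-c_\rho$ at $y_*=-H(z_*)^{-1}\nabla\rho^2(z_*)\ne0$. Evaluating at $z_*+\alpha_ty_*$ shows that $\min\Delta_t\le-(c_\rho-o(1))\alpha_t^2$. So for fixed $\varepsilon>0$ and large $T$, (10) gives
$$|y-y_*|\ge\varepsilon\quad\Longrightarrow\quad\sigma_{t-1}(x_t)\ge c\,\varepsilon^2\alpha_T^2/\beta_T.\tag{20}$$

For small $\tau$, the central queries with $|y|\le\tau$ lie in cubes of side $\tau\alpha_T$ with total volume at most $C_K\tau^nV(\alpha_T^2)$. Apply (20) with $\varepsilon=|y_*|/2$, then Lemma 4(a) and (13). These queries number at most $C_K\tau^nT$, which is at most $T/8$ when $\tau$ is small. At least $T/4$ rounds therefore have $F(x_t)\ge c\tau^2\alpha_T^2$. This proves the lower bound in (6).

If $a<a_*$, then $T^{-g}=o(\alpha_T^2)$. By (14), the noncentral rounds number $o(T)$ and contribute regret $o(T\alpha_T^2)$. By (20), Lemma 4(a) and (13), only $o(T)$ central rounds have $|y-y_*|\ge\varepsilon$, and each of them has regret $O(\alpha_T^2)$. Since $\frac12y_*^\top H(z_*)y_*=c_\rho$,
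$$\sum_{T/2<t\le T}F(x_t)=(c_\rho+o(1))\sum_{T/2<t\le T}\alpha_t^2 .$$
Summing over dyadic time blocks proves (iii). ∎

### A.3 Proof of Corollary 1.1

For $a>a_0$, Theorem 1(i) gives the same asymptotics as Proposition 1.

For $a=a_0$, the function $E=\bar e+\bar\alpha\varphi$ is not $\pi$-almost surely constant, and $r>1$. Jensen's inequality gives
$$\Big(\int E\,d\pi\Big)^r<\int E^r\,d\pi=L_n\Omega(Z).$$
Comparing Theorem 1(i) with Proposition 1 shows that the limiting ratio is below $1$.

For $a<a_0/2$ we have $\min\{g,2a\}=2a<a_0$, so the ratio diverges by (6).

Now let $a_0/2<a<a_0$. If $m=0$, then $a_*=a_0/2$, $g=a_0$, $n=d$ and $r=q$. Dividing Theorem 1(ii) by Proposition 1 gives the stated limit. If $m\ge1$, then both $g$ and $2a$ exceed $a_0$, so the ratio decays polynomially by (6). On this interval $g$ decreases in $a$, so $\min\{g,2a\}$ is largest where $g=2a$. This happens at $a=a_*$, with common value $\zeta/(q+m/4)$. ∎
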